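\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\hC}{\widehat C}
\newcommand{\cD}{\mathcal D}

\title{The Root-$n$ Threshold for Approximate Equivariance\\
in Functional Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

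\begin{document}
\maketitle

\begin{abstract}
Nemb\'e showed that local-linear covariance smoothing commutes only with affine
changes of time, and bounded its defect under other maps by a bias term plus a
term of order $n^{-1/2}$. We ask how small the defect of an arbitrary estimator
can be. The curves are centred and sub-Gaussian, each is observed a fixed
number of times, and the defect is measured in root mean square, uniformly over
sampling designs. Risk is measured over design densities lying between two
fixed bounds. Every $C^{2,1}$ diffeomorphism that is not a M\"obius map has
finitely many restrictions under which a defect below $cn^{-1/2}$ forces a
squared error of order at least $n^{-2/3}$. This holds in operator norm and for
the single covariance $C(s,t)=st$. Conversely, any estimator can be modified to
have defect $O(n^{-1/2})$ under any finite set of time changes. For Lipschitz
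covariances this costs half the sample, a constant factor and an additive
$O(1/n)$. For H\"older smoothness $\beta>2$, the constrained minimax risk
therefore jumps by a power of $n$ when the tolerated defect changes by a
constant factor. We also construct two estimators with risk
$O(n^{-\beta/(\beta+1)})$, $\beta\ge1$. One has defect $O(n^{-1/2}\log n)$ under
every analytic diffeomorphism, and the other commutes exactly with all M\"obius
maps.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Two analysts who record the same longitudinal study, one in time and the other
in log-time, would like to report the same covariance. They would also like
that covariance to be accurate. This paper quantifies the conflict between the
two aims for sparse functional data,
\begin{equation}
\label{eq:model}
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i\le n,\quad j\le m,
\end{equation}
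where the covariance $C$ of the curves is usually estimated by smoothing
products of observations from the same subject \cite{YMW}.

Nemb\'e \cite[Theorem 3.3 and Corollary 3.6]{Nembe} studied the local-linear
smoother. It commutes with a reparametrisation $\psi$ for all data only when
$\psi$ is affine. Otherwise, leaving aside the estimation of the mean, the
discrepancy between the two fits is bounded by
\begin{equation}
\label{eq:source}
O_P\bigl\{\|\psi''/\psi'\|_\infty\,(h^2+n^{-1/2})\bigr\},
\end{equation}
where $h$ is the bandwidth. At the usual choice $h\asymp n^{-1/6}$ this is as
large as the estimation error. Undersmoothing removes the first term but
increases the risk. At the other extreme, a procedure based on the ranks of the
observation times commutes with every increasing map, but it loses smoothness
that is visible only in the original coordinate. This leads to the following
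question.

\begin{quote}
\emph{Given one non-affine change of time, how closely can an accurate
estimator commute with it?}
\end{quote}

The two terms of \eqref{eq:source} turn out to have different status. The first
can be removed without changing the rate of estimation. The second cannot be
improved uniformly over designs unless $\psi$ is a M\"obius map, or unless one
accepts the rate of a rank procedure.

\subsection*{Main result: the root-$n$ threshold}

Full definitions are in Section~\ref{sec:framework}. A \emph{window} of $\psi$
is its restriction to a subinterval, rescaled to a self-map of $[0,1]$. The
\emph{defect} $\Delta(\hC,\mathcal S)$ is the largest root mean square
discrepancy between the fits before and after a map in $\mathcal S$. The
supremum is over centred sub-Gaussian models with arbitrarily uneven design
densities. In the class $\mathcal P_\beta$ the covariance is $\beta$-H\"older
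and the design density lies between fixed constants $a<1<b$. The subclass
$\mathcal P_\circ$ consists of Gaussian models with $C(s,t)=st$. Calligraphic
letters $\mathcal C,\widehat{\mathcal C}$ denote integral operators on
$L^2[0,1]$.

\begin{theorem}[Root-$n$ threshold]
\label{thm:main}
Let $m\ge2$, $\beta\ge1$, and let $n$ be sufficiently large.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \emph{Lower bound for each non-M\"obius map.}
Let $\psi$ be a $C^{2,1}$ diffeomorphism between compact intervals that is not
a M\"obius map. There are a finite set $\mathcal S_\psi$ of its windows and a
constant $c>0$, both depending only on $\psi,a,b$, such that every estimator
satisfies
\[
\boxed{\;(nm)^{1/3}\sup_{P\in\mathcal P_\circ}
\bigl(\EE_P\|\widehat{\mathcal C}-\mathcal C\|_{\op}^2\bigr)^{1/2}
+(nm)^{1/2}\,\Delta(\hC,\mathcal S_\psi)\ \ge\ c.\;}
\]

\item \emph{A root-$n$ defect is attainable for any finite family.}
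Let $\mathcal S$ consist of $r$ time changes of $[0,1]$, and let
$\widetilde C$ be any estimator based on $\lceil n/2\rceil$ subjects. There is
an estimator $\hC$ such that, for all $P\in\mathcal P_\beta$,
\[
\boxed{\;\Delta(\hC,\mathcal S)\lesssim\sqrt{\frac{\log(2r+1)}n},\qquad
\EE_P\|\hC-C\|_2^2\lesssim\EE_P\|\widetilde C-C\|_2^2+\frac1n.\;}
\]

\item \emph{One estimator for all analytic maps.}
There is an estimator with squared $L^2$ risk $O(n^{-\beta/(\beta+1)})$ on
$\mathcal P_\beta$ such that, for every real-analytic diffeomorphism $\psi$
between compact intervals,
\[
\Delta(\hC,\{\text{all windows of }\psi\})\le K_\psi\,n^{-1/2}\log n.
\]

\item \emph{Exact equivariance.}
The risk $O(n^{-\beta/(\beta+1)})$ on $\mathcal P_\beta$ is attained by an
estimator that commutes exactly with all windows of all M\"obius maps. The risk
$O(n^{-\beta/(\beta+1)}+n^{-2/3})$ is attained by one that commutes exactly
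with all time changes.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:lower}. Parts (ii), (iii) and (iv) are
Theorems~\ref{thm:finite}, \ref{thm:analytic} and \ref{thm:exact}.
\end{proof}

The lower bound concerns one fixed map, which may be as smooth as the
logarithm. The small-scale perturbations needed for a minimax argument must
therefore be built by composing its windows. We magnify an interval of length
$(nm)^{-1/3}$, perturb it, and undo the magnification. This takes about
$\log(nm)$ steps, so the triangle inequality would lose a logarithm. However,
different intervals share most of their steps and are tested against orthogonal
functions. Summing along the resulting tree removes the loss.

\paragraph{Consequences.}
Let $\beta>2$, fix $m$, and constrain the defect under $\mathcal S_\psi$. The
minimax risk is of order $n^{-2/3}$ for all tolerances between $0$ and
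$c_1n^{-1/2}$. It is $O(n^{-\beta/(\beta+1)})$ for all tolerances above
$c_2n^{-1/2}$ (Corollary~\ref{cor:jump}).

\paragraph{Relation to sparse FDA.}
The rate $n^{-\beta/(\beta+1)}$ is the standard one for smoothing a bivariate
surface; see \cite{ZhangWang} for $\beta=2$. We do not need it to be minimax
among covariances, because part (ii) preserves the accuracy of whatever
estimator is supplied.

\paragraph{Organization.}
Section~\ref{sec:framework} defines the models and the defect.
Section~\ref{sec:dynamics} builds localised time changes from the windows of
$\psi$, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:upper} constructs the estimators.
Section~\ref{sec:minimax} draws the minimax consequences.

\paragraph{Scope.}
The lower bound uses the uniformity of the defect over designs. It does not
exclude a smaller defect on a class of designs with fixed density bounds. No
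smoothness of the design density is imposed in the risk classes. For the
infinite family of all windows of an analytic map, parts (i) and (iii) leave a
factor $\log n$. The estimators establish attainability and are not
computationally efficient.

\section{Sparse functional data and the equivariance defect}
\label{sec:framework}

In \eqref{eq:model} the $X_i$ are i.i.d.\ centred measurable processes on
$[0,1]$ with continuous covariance $C$. The times are i.i.d.\ with law $F$ and
density $f_T$, the errors are i.i.d.\ and centred, and the three families are
independent. Fix constants $B\ge6$, $L\ge2$ and $0<a<1<b$.

\begin{assumption}
The class $\mathcal M$ consists of the models such that
\begin{enumerate}[label=\textup{(M\arabic*)},leftmargin=*]
\item $f_T$ lies between two positive constants, which may depend on the model;
\item $\sup_t\EE\exp\{(X(t)+\varepsilon)^2/B\}\le2$.
\end{enumerate}
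\end{assumption}

Condition (M2) gives $|C|\le B$. For $\beta\ge1$ let $k$ be the largest integer
strictly below $\beta$. Let $\mathcal H^\beta$ be the set of functions
$[0,1]^2\to[-B,B]$ whose derivatives of order at most $k$ are bounded by $L$,
those of order $k$ being $(\beta-k)$-H\"older with constant $L$. These
functions are $2L$-Lipschitz. Put
\[
\mathcal P_\beta=\{P\in\mathcal M:\ C\in\mathcal H^\beta,\ a\le f_T\le b\}.
\]
Let $\mathcal P_\circ$ be the set of models with $a\le f_T\le b$ and
$X(t)=\xi t$, where $\xi$ and $\varepsilon$ are standard normal. It is contained
in every $\mathcal P_\beta$.

An estimator assigns to each data set $\cD=(T_{ij},Y_{ij})$ a surface
$\hC_\cD\in L^2([0,1]^2)$, jointly measurably in $(\cD,s,t)$. A \emph{time
change} is an increasing $C^1$ diffeomorphism $\phi$ of $[0,1]$, and products of
maps denote compositions. We write
\[
\phi\cD=(\phi(T_{ij}),Y_{ij}),\qquad
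(H\circ\phi)(s,t)=H(\phi(s),\phi(t)),\qquad
\|H\|_F^2=\iint H^2\,dF\,dF.
\]
Unsubscripted integrals and the norms $\|\cdot\|_p$ refer to Lebesgue measure.

\begin{definition}[Equivariance defect]
For a time change $\phi$ and a set $\mathcal S$ of time changes,
\[
\Delta(\hC,\phi)^2=\sup_{P\in\mathcal M}
\EE_P\bigl\|\hC_{\phi\cD}\circ\phi-\hC_\cD\bigr\|_F^2,
\qquad
\Delta(\hC,\mathcal S)=\sup_{\phi\in\mathcal S}\Delta(\hC,\phi).
\]
\end{definition}

Both $\mathcal M$ and the norm $\|\cdot\|_F$ are preserved by transport, so the
definition does not favour any coordinate. It also follows that
\begin{equation}
\label{eq:subadd}
\Delta(\hC,\phi^{-1})=\Delta(\hC,\phi),\qquad
\Delta(\hC,\phi_1\phi_2)\le\Delta(\hC,\phi_1)+\Delta(\hC,\phi_2).
\end{equation}

\begin{definition}[Windows]
If $\psi$ is continuous and strictly monotone on $J=[x_0,x_1]$, its window on
$J$ is
\[
\psi_J(x)=\frac{\psi(x_0+x(x_1-x_0))-\psi(x_0)}{\psi(x_1)-\psi(x_0)},
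\qquad x\in[0,1].
\]
\end{definition}

A procedure that is defined on every compact interval and commutes with affine
maps is determined by its version on $[0,1]$. Its defect under $\psi$, for a
study conducted on $J$, is $\Delta(\hC,\psi_J)$. The windows of the M\"obius
maps $x\mapsto(c_1x+c_2)/(c_3x+c_4)$ are
\begin{equation}
\label{eq:mobius}
\mu_\tau(x)=\frac{e^\tau x}{1-x+e^\tau x},\qquad\tau\in\mathbb R.
\end{equation}
They form the flow of the vector field $w(x)=x(1-x)$.

\begin{remark}[The transported bandwidth]
In \cite{Nembe} the second fit is supplied with the bandwidth function
$h|\psi'|\circ\psi^{-1}$. An arbitrary rule with access to this whole function
could recover $\psi$ up to an affine map and undo it. We therefore apply the
same rule to both data sets. The lower bound does allow that rule to know the
design density (Remark~\ref{rem:reach}). It thus covers the bandwidth $h/f_T$,
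which transforms as prescribed in \cite{Nembe}.
\end{remark}

\section{Localised time changes from a non-M\"obius map}
\label{sec:dynamics}

Throughout this section $\psi$ is a $C^{2,1}$ diffeomorphism that is not
M\"obius, and $\Gamma$ is the group generated by its windows. Elements of
$\Gamma$ are $C^{2,1}$. Since $-\psi$ has the same windows, we take $\psi$
increasing. We use the standard fact that composition and inversion of
diffeomorphisms of $[0,1]$ are continuous in the $C^1$ and $C^2$ topologies.

\subsection{The group generated by the windows}

\begin{lemma}[Density]
\label{lem:dense}
There is a $C^2$-continuous path $(\phi_s)_{|s|\le s_0}$ in $\Gamma$ with
$\phi_s=\id+sw+o(s)$ in $C^1$. Moreover, the $C^1$ closure $\overline\Gamma$
contains every smooth time change.
\end{lemma}

\begin{proof}
\emph{Step 1: the path.}
Choose an interior point $x_0$ with $k=\psi''(x_0)/\{2\psi'(x_0)\}\ne0$. By
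Taylor's formula, $\psi_{[x_0,x_0+s]}=\id-ksw+o(s)$ in $C^1$. These windows
depend continuously on $s$ in $C^2$ and tend to $\id$ in $C^2$ as
$s\downarrow0$. Together with their inverses, after a linear change of the
parameter, they form the path.

\emph{Step 2: flows in the closure.}
Let $\mathfrak g$ be the set of smooth vector fields $V$ that vanish at $0$ and
$1$ and whose flows $e^{tV}$ lie in $\overline\Gamma$. A smooth field $V$
belongs to $\mathfrak g$ whenever there are $\chi_k\in\overline\Gamma$ and
$s_k\downarrow0$ with
\[
\chi_k=\id+s_kV+o(s_k)\quad\text{in }C^1.
\]
Indeed, the iterates of $\chi_k$ form a consistent Euler scheme for $V$, so
$\chi_k^{\lfloor t/s_k\rfloor}\to e^{tV}$ uniformly. The logarithm of the
derivative of this iterate is a Riemann sum for $\int_0^tV'(e^{uV}x)\,du$, up to
$o(1)$. The convergence therefore holds in $C^1$.

Apply this criterion to products $e^{sV}e^{sV_1}$ and to commutators of $e^{sV}$
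and $e^{sV_1}$. It shows that $\mathfrak g$ is a Lie algebra. By continuous
dependence of flows, $\mathfrak g$ contains its smooth $C^1$ limits. Step 1 gives
$w\in\mathfrak g$, so $\overline\Gamma$ contains all the maps
\eqref{eq:mobius}.

\emph{Step 3: a cubic field.}
The Schwarzian $S\psi=\psi'''/\psi'-\frac32(\psi''/\psi')^2$ exists almost
everywhere. The $C^{1,1}$ function $u=(\psi')^{-1/2}$ satisfies
$u''=-\frac12(S\psi)u$ almost everywhere. If $S\psi$ vanished almost everywhere,
$u$ would be affine and $\psi$ M\"obius. Hence there is an interior point $x_1$
at which $\psi''$ is differentiable and $k_1=S\psi(x_1)/6\ne0$. For the M\"obius
map $\mu$ that cancels the second-order jet of $\psi$ at $x_1$,
\[
(\mu\psi)'(x_1+x)=1+3k_1x^2+o(x^2).
\]
For $J=[x_1,x_1+s]$ with $s$ small, the window
$(\mu\psi)_J=\mu_{\psi(J)}\psi_J$ lies in $\overline\Gamma$. It equals
$x-k_1s^2(1+x)w(x)+o(s^2)$ in $C^1$. Thus $(1+x)w\in\mathfrak g$, and so
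$xw\in\mathfrak g$.

\emph{Step 4: all fields.}
Since $[w,x^jw]=j(x^j-x^{j+1})w$, induction gives $x^jw\in\mathfrak g$ for all
$j$. By polynomial approximation, $\mathfrak g$ contains every smooth field
vanishing at the endpoints. A smooth time change $f$ is the endpoint of the
isotopy $(1-t)\id+tf$, which is generated by a time-dependent field of this
kind. Freezing the field on short time intervals approximates $f$ in $C^1$ by
products of flows.
\end{proof}

\subsection{Two contractions and a perturbation}

Put $I^+=[1/50,49/50]$.

\begin{lemma}
\label{lem:maps}
There are $f_0,f_1\in\Gamma$ and $I=[x_-,x_+]\subset I^+$, with $x_-<x_+$, such
that
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $f_i'>9$ on $[0,1/100]\cup[99/100,1]$, and $1/3<f_i'<2/3$ on $I^+$;
\item $f_0(x_-)=x_-$, $f_0(x_+)=f_1(x_-)$ and $f_1(x_+)=x_+$.
\end{enumerate}
Furthermore, for each $\epsilon>0$ there are $\gamma\in\Gamma$ and a
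nondegenerate compact interval $J_0$ such that
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,start=3]
\item $\gamma'(0)=\gamma'(1)=1$ and $\|\gamma''/\gamma'\|_\infty\le\epsilon$;
\item $J_0$ and $J_1=\gamma(J_0)$ lie in $I$, and $\gamma$ has no fixed point in
$J_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A map satisfying (a) sends $[1/100,99/100]$ into $I^+$ and contracts $I^+$. It
has one fixed point in $I^+$, depending continuously on the map, and this point
attracts all of $(0,1)$. Let $\mathcal U$ be the $C^1$-open set of pairs
satisfying (a) whose fixed points $x_-$ and $x_+$ obey $x_-<x_+$. On
$\mathcal U$ define the continuous function
\[
\operatorname{gap}(f_0,f_1)=f_1(x_-)-f_0(x_+)=|I|-|f_0(I)|-|f_1(I)|.
\]

Choose smooth time changes $\bar f_0,\bar f_1$ with derivative $10$ on the two
end intervals, equal on $I^+$ to $x/2+1/8$ and $x/2+3/8$ respectively. This pair
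lies in $\mathcal U$, with $I=[1/4,3/4]$ and gap zero. Both maps halve lengths
in $I^+$, so
\[
\operatorname{gap}(\phi_s\bar f_0,\bar f_1)
=-s\{w(1/2)-w(1/4)\}+o(s)=-s/16+o(s).
\]
Hence, for a small $s_1>0$, the path $(\phi_s\bar f_0,\bar f_1)$, $|s|\le s_1$,
stays in $\mathcal U$ and has gaps of opposite signs at its ends. Both
properties persist when $\bar f_0,\bar f_1$ are replaced by sufficiently close
elements of $\Gamma$, which exist by Lemma~\ref{lem:dense}. The intermediate
value theorem gives a pair in $\Gamma$ with gap zero. This proves (a) and (b).

The map $f=f_0f_1$ has exactly one fixed point $p$ in $(0,1)$, and $p$ is
interior to $I$. Let $\gamma=\phi_sf\phi_s^{-1}f^{-1}$. Every factor fixes $0$
and $1$, so $\gamma'(0)=\gamma'(1)=1$. Also $\gamma\to\id$ in $C^2$ as $s\to0$.
For small $s\ne0$ we have $\phi_s^{-1}(p)\ne p$, because $w(p)\ne0$. Then
$\phi_s^{-1}(p)$ is not fixed by $f$, so $\gamma(p)\ne p$. Take $s$ small, and
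take for $J_0$ a small interval around $p$.
\end{proof}

\subsection{Distortion along words}

Fix $f_0,f_1$. For a binary word $v=v_1\cdots v_k$ put
\[
z_v=f_{v_1}\cdots f_{v_k},\qquad I_v=z_v(I),\qquad
\gamma_v=z_v\gamma z_v^{-1}.
\]
By (b), $I_v$ is the union of $I_{v0}$ and $I_{v1}$, which have disjoint
interiors. Let $d(y)=\min(y,1-y)$. In this subsection implied constants depend
only on $f_0$ and $f_1$.

\begin{lemma}[Localised perturbations]
\label{lem:bump}
For all $v$ and $y\in(0,1)$,
\begin{equation}
\label{eq:distortion}
|I_v|\lesssim z_v'(y)\lesssim|I_v|\,d(y)^{-3/2}.
\end{equation}
If $\gamma$ satisfies \textup{(c)} with $\epsilon\le1$, then
\begin{equation}
\label{eq:bump}
\begin{aligned}
\|\log\gamma_v'\|_\infty&\lesssim\epsilon,&
\|\gamma_v'-1\|_1&\lesssim\epsilon|I_v|,\\
\|\gamma_v''/\gamma_v'\|_2^2&\lesssim\epsilon^2/|I_v|,\qquad&
\|\gamma_v-\id\|_2^2&\lesssim\epsilon^2|I_v|^3.
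\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Write $Z_0=\id$ and $Z_{j+1}=F_jZ_j$ with $F_j=f_{v_{k-j}}$, so that $Z_k=z_v$.

\emph{Step 1: derivatives along an orbit.}
Suppose $y\le1/2$; the other case is symmetric. Put $y_j=Z_j(y)$. Let $j_0$ be
the first index with $y_j\ge1/100$, and let $j_0=k$ if there is none. Then
$y_{j+1}\ge9y_j$ for $j<j_0$, and $y_j\in I^+$ for $j>j_0$. In particular
$9^{j_0}\le1/y$.

Since $\log f_i'$ is Lipschitz and $f_i(0)=0$, we have
$f_i'(x)\le e^{O(x)}f_i(x)/x$. The sum $\sum_{j\le j_0}y_j$ is bounded, so
$Z_j'(y)\lesssim y_j/y$ for $j\le j_0$. For $j>j_0$, (a) gives
$Z_j'(y)\lesssim(2/3)^{j-j_0}/y$. Summing the two geometric series,
\begin{equation}
\label{eq:sumder}
\sum_{j=0}^kZ_j'(y)\lesssim1/d(y).
\end{equation}

Choose $x\in I$ with $z_v'(x)=|I_v|/|I|$, and let $x_j=Z_j(x)\in I$. Then
\[
\frac{z_v'(y)}{z_v'(x)}=\prod_{j<k}\frac{F_j'(y_j)}{F_j'(x_j)}.
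\]
For $j>j_0$ we have $|y_j-x_j|\le(2/3)^{j-j_0-1}$. The factors with $j\ge j_0$
therefore have a product bounded above and below. The product of the other
factors lies between $1$ and $3^{j_0}Z_{j_0}'(y)\lesssim y^{-3/2}$. This proves
\eqref{eq:distortion}.

\emph{Step 2: conjugation.}
By (c), $|\log\gamma'(y)|\le\epsilon d(y)$ and
$|\gamma(y)-y|\le\epsilon d(y)^2\le d(y)/2$. Integrating \eqref{eq:sumder} and
\eqref{eq:distortion} between $y$ and $\gamma(y)$ gives
\begin{equation}
\label{eq:shadow}
\sum_j|Z_j\gamma(y)-Z_j(y)|\lesssim\epsilon d(y),\qquad
|z_v\gamma(y)-z_v(y)|\lesssim\epsilon|I_v|\,d(y)^{1/2}.
\end{equation}
Define
\[
\Lambda_j=\log\frac{(Z_j\gamma)'}{Z_j'}
=\log\gamma'+\sum_{i<j}
\bigl\{\log F_i'(Z_i\gamma)-\log F_i'(Z_i)\bigr\}.
\]
Then $|\Lambda_j|\lesssim\epsilon d$ by \eqref{eq:shadow}. The functions
$\nu_i=F_i''/F_i'$ are bounded and Lipschitz, and
\[
\Lambda_k'=\frac{\gamma''}{\gamma'}
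+\sum_{i<k}Z_i'\bigl\{\nu_i(Z_i\gamma)e^{\Lambda_i}-\nu_i(Z_i)\bigr\}.
\]
Each brace is $O(\epsilon d)$, so \eqref{eq:sumder} gives
$|\Lambda_k'|\lesssim\epsilon$.

Since $\Lambda_k=(\log\gamma_v')\circ z_v$, the first bound in \eqref{eq:bump}
follows. For the others, substitute $x=z_v(y)$ and use \eqref{eq:distortion} and
\eqref{eq:shadow}:
\[
\|\gamma_v'-1\|_1\lesssim\epsilon|I_v|\int d^{-1/2},\qquad
\Bigl\|\frac{\gamma_v''}{\gamma_v'}\Bigr\|_2^2
=\int\frac{(\Lambda_k')^2}{z_v'}\lesssim\frac{\epsilon^2}{|I_v|},\qquad
\|\gamma_v-\id\|_2^2\lesssim\epsilon^2|I_v|^3\int d^{-1/2}.
\]
The integral of $d^{-1/2}$ is finite.
\end{proof}

For $0<h<|I|$, let $\mathcal V$ be the set of words $v$ with
$|I_v|\le h<|I_{v^-}|$, where $v^-$ is $v$ without its last letter. Let
$\mathcal T$ be the set of nonempty prefixes of words in $\mathcal V$, these
words included. For $u\in\mathcal T$, let $n_u$ count the words of $\mathcal V$
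that begin with $u$.

\begin{lemma}[The tree]
\label{lem:tree}
The intervals $I_v$, $v\in\mathcal V$, tile $I$ and have lengths of order $h$.
Moreover,
\[
|\mathcal V|\asymp h^{-1},\qquad\sum_{u\in\mathcal T}\sqrt{n_u}\lesssim h^{-1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:distortion} on $I$, the ratios $|I_{u0}|/|I_u|$ and
$|I_{u1}|/|I_u|$ are bounded away from $0$, and they sum to $1$. This gives the
tiling, the lengths, the order of $|\mathcal V|$, and $n_u\lesssim|I_u|/h$.
Lengths decrease geometrically along each branch, so
\[
\sum_{u\in\mathcal T}|I_u|^{1/2}
=\int_I\ \sum_{u\in\mathcal T:\,x\in I_u}|I_u|^{-1/2}\,dx\lesssim h^{-1/2}.
\qedhere
\]
\end{proof}

\section{The lower bound}
\label{sec:lower}

The maps $\gamma_v$ are concentrated near $I_v$, but they need not have compact
support or commute. The usual hypercube of alternatives is therefore
unavailable. We replace it with one random design whose law is nearly invariant
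under every $\gamma_v$.

\subsection{A nearly invariant random design}

Let $0<h<1$, and choose $k_0$ with $2^{-k_0}\le h<2^{1-k_0}$. For $k\ge0$ put
$\sigma_k=\sigma2^{-|k-k_0|/4}$, so that $\sum_k\sigma_k\le12\sigma$. Construct a
random increasing homeomorphism $g$ of $[0,1]$ as follows. Once the image $G$ of
a dyadic interval of length $2^{-k}$ is known, send its midpoint to the point at
relative position $(1+\sigma_k\zeta)/2$ in $G$. The variables $\zeta$ are
independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Call the law of $g$
$\Pi$.

All difference quotients of $g$ lie between $1-12\sigma$ and $e^{12\sigma}$. Fix
$\sigma>0$, depending only on $a$ and $b$, so that these quotients lie in
$[1/2,2]$ and $a\le(g^{-1})'\le b$ almost everywhere. We write
$H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and recall that $H^2\le\TV\le\sqrt{2H^2}$.

\begin{lemma}[Near invariance]
\label{lem:prior}
Let $\chi$ be a $C^2$ time change with $\|\log\chi'\|_\infty\le1$, and let
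$\chi\Pi$ be the law of $\chi g$. With a constant depending only on $\sigma$,
\[
H^2(\chi\Pi,\Pi)\lesssim h^{-1}\|\chi'-1\|_1+h\,\|\chi''/\chi'\|_2^2.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to single splits.}
Let $P_k$, with density $p_k$, be the law of a splitting fraction at level $k$.
The values of $\chi g$ on the grid of mesh $2^{-k}$ determine those of $g$.
Given these values, the level-$k$ fractions of $\chi g$ are independent with
laws $\chi_GP_k$. Here $\chi_G$ is the window of $\chi$ on $G$, and $G$ ranges
over the $2^k$ intervals of the partition given by $g$. Each has length
$|G|\asymp2^{-k}$.

Hellinger affinities multiply over independent coordinates. Conditioning
successively on the levels therefore gives
\begin{equation}
\label{eq:chain}
H^2(\chi\Pi,\Pi)\le\sum_{k\ge0}\ \sup\ \sum_GH^2(\chi_GP_k,P_k),
\end{equation}
where the supremum is over the possible partitions at level $k$. The passage
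from finitely many levels to all levels is justified by martingale convergence,
since dyadic values generate the Borel $\sigma$-field.

\emph{Step 2: two bounds for one split.}
Let $\phi=\chi_G$, so that $e^{-2}\le\phi'\le e^2$, and let $q_k=\sqrt{p_k}$. We
have $H^2(\phi P_k,P_k)=H^2(P_k,\phi^{-1}P_k)$, and $\phi^{-1}P_k$ has density
$p_k(\phi)\phi'$. By scaling,
\[
\|p_k\|_\infty+\|p_k'\|_1+\|q_k'\|_2\lesssim1/\sigma_k.
\]
Put $\eta=\|\phi-\id\|_\infty\le\|\phi'-1\|_1$. Integrating derivatives over
$[x-\eta,x+\eta]$ gives
\[
\|p_k(\phi)-p_k\|_1\le2\eta\|p_k'\|_1,\qquad
\|q_k(\phi)-q_k\|_2\le\sqrt2\,\eta\|q_k'\|_2.
\]
In addition,
\[
\|p_k(\phi)(\phi'-1)\|_1\le\|p_k\|_\infty\|\phi'-1\|_1,\qquad
\|q_k(\phi)(\sqrt{\phi'}-1)\|_2\le\|1-(\phi')^{-1/2}\|_\infty.
\]
Consequently
\begin{equation}
\label{eq:onesplit}
H^2(\chi_GP_k,P_k)\lesssim
\min\bigl\{\sigma_k^{-1}\|\chi_G'-1\|_1,\ \sigma_k^{-2}\|\chi_G'-1\|_\infty^2\bigr\}.
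\end{equation}

\emph{Step 3: summation.}
The function $\chi_G'$ is a rescaled copy of $\chi'|_G$ divided by its average.
Hence
\[
\|\chi_G'-1\|_1\lesssim\frac1{|G|}\int_G|\chi'-1|,\qquad
\|\chi_G'-1\|_\infty^2\lesssim|G|\int_G(\chi''/\chi')^2.
\]
Use the first bound of \eqref{eq:onesplit} for $k\le k_0$ and the second for
$k>k_0$. Up to a constant, \eqref{eq:chain} is at most
\[
\|\chi'-1\|_1\sum_{k\le k_0}\frac{2^k}{\sigma_k}
+\|\chi''/\chi'\|_2^2\sum_{k>k_0}\frac{2^{-k}}{\sigma_k^2}.
\]
The two sums are geometric, of orders $2^{k_0}$ and $2^{-k_0}$.
\end{proof}

\subsection{The risk--defect inequality}

\begin{theorem}
\label{thm:lower}
Let $\psi$ be a $C^{2,1}$ diffeomorphism between compact intervals that is not
M\"obius. There are a finite set $\mathcal S_\psi$ of its windows and constants
$c,N_0>0$, depending only on $\psi,a,b$, with the following property. If
$N=nm\ge N_0$, every estimator satisfies
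\[
N^{1/3}\varrho+N^{1/2}\Delta(\hC,\mathcal S_\psi)\ge c,\qquad
\varrho^2=\sup_{P\in\mathcal P_\circ}
\EE_P\|\widehat{\mathcal C}-\mathcal C\|_{\op}^2.
\]
\end{theorem}

\begin{proof}
Take $h=N^{-1/3}$, with $\mathcal V$, $\mathcal T$ and $\Pi$ as above.

\emph{Step 1: the experiment.}
Draw $g$ from $\Pi$, independent uniform variables $U_{ij}$, and
$Y_{ij}=\xi_ig(U_{ij})+\varepsilon_{ij}$ with independent standard normal
$\xi_i,\varepsilon_{ij}$. Let $\PP$ be the law of $\omega=(g,U,Y)$, and put
\[
\cD(\omega)=(g(U_{ij}),Y_{ij}),\qquad\chi\omega=(\chi g,U,Y).
\]
Given $g$, the data $\cD(\omega)$ follow a model in $\mathcal P_\circ$, and
$\cD(\chi\omega)$ follow a model in $\mathcal M$ for each time change $\chi$.

Let $v\in\mathcal V$, and let $\PP'$ be defined like $\PP$ with $\gamma_v\Pi$ in
place of $\Pi$. For small $\epsilon$, Lemmas~\ref{lem:bump} and \ref{lem:prior}
give $\TV(\PP',\PP)\lesssim\sqrt\epsilon$. The laws $\gamma_v\PP$ and $\PP'$
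differ, given $(g,U,\xi)$, by a Gaussian shift of $Y$. Their Kullback--Leibler
divergence is therefore at most
\[
\frac N2\,\EE\|\gamma_vg-g\|_2^2\le N\|\gamma_v-\id\|_2^2
\lesssim N\epsilon^2h^3=\epsilon^2.
\]
By Pinsker's inequality we can fix $\epsilon$, independently of $N$ and $v$, so
that
\begin{equation}
\label{eq:tv}
\TV(\gamma_v\PP,\PP)\le1/4\qquad(v\in\mathcal V).
\end{equation}
Now fix $\gamma,J_0,J_1$ by Lemma~\ref{lem:maps}. Express $f_0,f_1,\gamma$ as
words in windows of $\psi$ and their inverses, and let $\mathcal S_\psi$ be the
set of windows used. From here on constants depend only on $\psi,a,b$. Write
$\Delta=\Delta(\hC,\mathcal S_\psi)$; we may assume that $\Delta$ and $\varrho$
are finite.

\emph{Step 2: a common Hilbert space.}
Define elements of $L^2[0,1]$ by
\[
\Theta_\omega(x)=\int_0^1\hC_{\cD(\omega)}(g(x),g(x'))\,dx',\qquad
\tau_g(x)=g(x)\int_0^1g.
\]
Their difference is $\{(\widehat{\mathcal C}-\mathcal C)f_T\}\circ g$. Since
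$f_T\le b$ and $\|f_T\|_2^2\le b$,
\begin{equation}
\label{eq:root}
\EE\|\Theta_\omega-\tau_g\|_2^2\le b^2\varrho^2.
\end{equation}
Let $\chi$ be any time change and $\phi\in\{f_0^{-1},f_1^{-1},\gamma\}$.
Conditioning on $g$ and using Jensen's inequality and \eqref{eq:subadd},
\begin{equation}
\label{eq:edge}
\EE\|\Theta_{\phi\chi\omega}-\Theta_{\chi\omega}\|_2^2\lesssim\Delta^2.
\end{equation}
For $v\in\mathcal V$ and $i\in\{0,1\}$ put
\[
e_{v,i}(g)=h^{-1/2}\,\mathbf 1_{z_v(J_i)}\circ g,\qquad
R_{v,i}(\omega)=\bigl\langle\Theta_{z_v^{-1}\omega}-\tau_g,\ e_{v,i}(g)\bigr\rangle.
\]
For fixed $g$ and $i$, the functions $e_{v,i}(g)$ are orthogonal and have norms
at most $\sqrt2$.

\emph{Step 3: each interval forces an error.}
We have $z_v^{-1}\gamma_v=\gamma z_v^{-1}$ and
$e_{v,1}(\gamma_vg)=e_{v,0}(g)$. Therefore
\begin{equation}
\label{eq:identity}
\langle\tau_{\gamma_vg}-\tau_g,e_{v,0}(g)\rangle
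=R_{v,0}(\omega)-R_{v,1}(\gamma_v\omega)
+\bigl\langle\Theta_{\gamma z_v^{-1}\omega}-\Theta_{z_v^{-1}\omega},
e_{v,0}(g)\bigr\rangle.
\end{equation}
To bound the left side from below, write
\[
\tau_{\gamma_vg}-\tau_g=(\gamma_vg-g)\int g+(\gamma_vg)\int(\gamma_vg-g).
\]
The second term is uniformly $O(h^{3/2})$ by \eqref{eq:bump}, and
$\int g\ge1/4$. On $z_v(J_0)$, property (d) and \eqref{eq:distortion} show that
$\gamma_v-\id$ has constant sign and modulus $\gtrsim h$. The support of
$e_{v,0}(g)$ has length $\gtrsim h$. For $N\ge N_0$, the left side of
\eqref{eq:identity} thus has modulus at least $3c_1h^{3/2}$, for some $c_1>0$.

One of the three terms on the right must then have modulus at least
$c_1h^{3/2}$. Use \eqref{eq:tv} to replace $\gamma_v\omega$ by $\omega$ in the
second term. Markov's inequality and \eqref{eq:edge} give
\[
1\le\frac14+\frac{\EE|R_{v,0}|+\EE|R_{v,1}|+O(\Delta)}{c_1h^{3/2}}.
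\]
Summing over the $|\mathcal V|\asymp1/h$ words,
\begin{equation}
\label{eq:below}
h^{1/2}\lesssim\sum_{v\in\mathcal V}\bigl(\EE|R_{v,0}|+\EE|R_{v,1}|\bigr)
+\Delta/h.
\end{equation}

\emph{Step 4: summation along the tree.}
For $u\in\mathcal T$ let
$D_u=\Theta_{z_u^{-1}\omega}-\Theta_{z_{u^-}^{-1}\omega}$. If $u$ ends in the
letter $j$, then $z_u^{-1}=f_j^{-1}z_{u^-}^{-1}$. Hence
$\EE\|D_u\|_2\lesssim\Delta$ by \eqref{eq:edge}. Telescoping gives
\[
\Theta_{z_v^{-1}\omega}-\tau_g
=(\Theta_\omega-\tau_g)+\sum_{u\in\mathcal T:\ u\text{ prefix of }v}D_u.
\]
The increment $D_u$ occurs for $n_u$ words $v$, whose test functions are
orthogonal. By the inequalities of Bessel and Cauchy--Schwarz,
\[
\sum_{v\in\mathcal V}|R_{v,i}|
\le\sqrt{2|\mathcal V|}\,\|\Theta_\omega-\tau_g\|_2
+\sum_{u\in\mathcal T}\sqrt{2n_u}\,\|D_u\|_2.
\]
By \eqref{eq:root} and Lemma~\ref{lem:tree}, the expectation of the right side
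is $\lesssim h^{-1/2}\varrho+\Delta/h$. Inserting this in \eqref{eq:below} gives
$1\lesssim\varrho/h+\Delta/h^{3/2}$, which is the claim.
\end{proof}

\begin{remark}[What the proof uses]
\label{rem:reach}
The argument treats $\Theta_\omega$ as an arbitrary measurable function of
$\omega$, and $\omega$ contains $g$. The theorem therefore also holds for rules
that are told the design law of the data to which they are applied. The defect
is used only at transports of models in $\mathcal P_\circ$ by words of length
$O(\log N)$. Their design densities lie between $N^{-K}$ and $N^K$ for a fixed
$K$.
\end{remark}

\section{Approximate equivariance by aggregation}
\label{sec:upper}

The estimators aggregate candidates indexed by a group of transformations, with
a penalty proportional to word length. Transport by a generator permutes the
candidates and changes the penalty by $O(1/n)$ for a finite generating set.
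Strong convexity turns this into a change of $O(n^{-1/2})$ in the estimate. In
this section $n$ exceeds an absolute constant, and implied constants depend
only on $a,b,B,L,\beta$.

\subsection{A stable aggregate}

Let $n_1=\lceil n/2\rceil$, $n_2=n-n_1$ and $M=\lfloor\sqrt{n_1}\rfloor$. Write
$\cD_1$ for the data of the first $n_1$ subjects. For $1\le j<M$, let $t_j$ be
the order statistic of rank $\lfloor jn_1/M\rfloor$ among
$T_{11},\dots,T_{n_11}$. Put $t_0=0$, $t_M=1$ and $Q_j=[t_{j-1},t_j)$, with the
last cell closed.

Each $F(Q_j)$ is a sum of $(1+o(1))n_1/M$ of the $n_1+1$ uniform spacings.
Chernoff's bound shows that
\[
\mathcal E=\{1/2\le MF(Q_j)\le2\text{ for all }j\}
\]
fails with probability $O(e^{-c\sqrt n})$, for all $P\in\mathcal M$. In
particular,
\begin{equation}
\label{eq:cells}
\EE\max_j\{MF(Q_j)\}^2\lesssim1.
\end{equation}
We identify an $M\times M$ matrix $\theta$ with the step function equal to
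$\theta_{jk}$ on $Q_j\times Q_k$, and put $|\theta|^2=M^{-2}\sum\theta_{jk}^2$.
On $\mathcal E$ we have $|\theta|^2\le4\|\theta\|_F^2$.

\begin{definition}[Graded family]
A graded family consists of matrices $\theta_\alpha\in[-B,B]^{M\times M}$,
computed from $\cD_1$, and levels $|\alpha|\in\{0,1,\dots\}$, at least one of
them zero. It has \emph{complexity} $(A_0,A)$, where $A_0\ge0$ and $A\ge1$, if
for all data and all $W\ge0$ the set $\{\theta_\alpha:|\alpha|\le W\}$ is covered
by $e^{A_0+AW}$ supremum-norm balls of radius $1/n$. A time change $\phi$ has
\emph{shift} at most $q$ if the families computed from $\cD_1$ and $\phi\cD_1$
agree up to a re-indexing that changes levels by at most $q$.
\end{definition}

For $\theta$ in the finite grid $(n^{-1}\mathbb Z\cap[-B,B])^{M\times M}$, put
\[
\ell(\theta)=\min\{|\alpha|:\|\theta-\theta_\alpha\|_\infty<1/n\},\qquad
\pen(\theta)=\frac{2A\,\ell(\theta)}{\lambda n_2}.
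\]
Here $\min\emptyset=\infty$, and $\lambda=\lambda(B)>0$ is chosen below. Every
family we use is either countable or made of continuous functions of the knots
$t_j$, so $\ell$ is measurable. Let
\[
\mathcal L(\theta)=\frac1{n_2}\sum_{i>n_1}
\{Y_{i1}Y_{i2}-\theta(T_{i1},T_{i2})\}^2.
\]
For a probability vector $\pi$ on $\{\ell<\infty\}$, with mean
$\theta_\pi=\sum\pi_\theta\theta$, define
\begin{equation}
\label{eq:criterion}
\Psi(\pi)=\sum_\theta\pi_\theta\{\mathcal L(\theta)+\pen(\theta)\}
-\frac1{16}\sum_\theta\pi_\theta|\theta-\theta_\pi|^2.
\end{equation}
The estimator $\hC$ is the step function $\theta_{\hat\pi}$, where $\hat\pi$
minimises $\Psi$. This is a variant of $Q$-aggregation \cite{Rigollet,DRZ}, with
the variance term taken in a norm unaffected by time changes.

\begin{proposition}[Accuracy and stability]
\label{prop:aggregate}
For a graded family of complexity $(A_0,A)$ and every $P\in\mathcal M$,
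\[
\EE\|\hC-C\|_F^2\lesssim
\EE\inf_{|\alpha|=0}\|\theta_\alpha-C\|_F^2+\frac{1+A_0}n.
\]
If $\phi$ has shift at most $q$, then $\Delta(\hC,\phi)^2\lesssim Aq/n$. If
$q=0$, the estimator commutes exactly with $\phi$.
\end{proposition}

\begin{proof}
\emph{Step 1: stability.}
The criterion is a linear function of $\pi$ plus $|\theta_\pi|^2/16$. The
first-order condition at a minimiser gives
\begin{equation}
\label{eq:convex}
\Psi(\pi)\ge\Psi(\hat\pi)+|\theta_\pi-\theta_{\hat\pi}|^2/16
\qquad\text{for all }\pi.
\end{equation}
In particular $\theta_{\hat\pi}$ is unique.

A time change transports the cells with the observations, so it leaves
$\mathcal L$ unchanged as a function of matrices. If its shift is at most $q$,
it preserves $\{\ell<\infty\}$ and changes $\Psi$ by at most
$\eta=2Aq/(\lambda n_2)$. Let $\hat\pi'$ minimise the new criterion. Adding
\eqref{eq:convex} for the two criteria yields
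$|\theta_{\hat\pi'}-\theta_{\hat\pi}|^2\le16\eta$. Hence, for each data set,
\[
\|\hC_{\phi\cD}\circ\phi-\hC_\cD\|_F^2\le16\eta\max_j\{MF(Q_j)\}^2.
\]
Now apply \eqref{eq:cells}.

\emph{Step 2: a uniform deviation bound.}
Work conditionally on $\cD_1$. For $i>n_1$, the product $Z=Y_{i1}Y_{i2}$ has
conditional mean $C(T_{i1},T_{i2})$ given the times. By (M2) and
Cauchy--Schwarz, the conditional mean of $e^{|Z|/B}$ is at most $2$. For
$\|\theta\|_\infty\le B$, let $V=(Z-\theta)^2-(Z-C)^2$, with both surfaces
evaluated at $(T_{i1},T_{i2})$. Then
\[
\EE V=\|\theta-C\|_F^2,\qquad|V|\le2|\theta-C|(B+|Z|).
\]
The inequality $e^{-x}\le1-x+x^2e^{|x|}/2$ shows that, for $\lambda$ small enough
in terms of $B$, $\EE e^{-\lambda V}\le\exp(-\lambda\|\theta-C\|_F^2/2)$. Fix such
a $\lambda$. Then
\[
G(\theta)=\tfrac12\|\theta-C\|_F^2-\mathcal L(\theta)+\mathcal L(C)
\qquad\text{satisfies}\qquad\EE e^{\lambda n_2G(\theta)}\le1.
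\]
Each $\theta$ with $\ell(\theta)=W$ is within $2/n$ of one of $e^{A_0+AW}$
centres, which may be taken in $[-B,B]^{M\times M}$. Moving to that centre
changes $G$ by at most $O(1/n)$ times
$1+n_2^{-1}\sum_{i>n_1}|Y_{i1}Y_{i2}|$. By Jensen's inequality, the variable
$\Xi=\max_{\ell(\theta)<\infty}\{G(\theta)-\pen(\theta)\}$ satisfies
\[
\EE\,\Xi\le\frac1{\lambda n_2}\log\sum_{W\ge0}e^{A_0-AW}+O(1/n)
\lesssim\frac{1+A_0}n.
\]

\emph{Step 3: accuracy.}
On $\mathcal E$,
\[
\sum\pi_\theta|\theta-\theta_\pi|^2\le4\sum\pi_\theta\|\theta-\theta_\pi\|_F^2
\le4\sum\pi_\theta\|\theta-C\|_F^2.
\]
Together with the definition of $\Xi$, this gives
\[
\Psi(\hat\pi)-\mathcal L(C)\ge\tfrac14\sum\hat\pi_\theta\|\theta-C\|_F^2-\Xi
\ge\tfrac14\|\hC-C\|_F^2-\Xi.
\]
Let $\theta^*$ be a grid matrix with $\ell(\theta^*)=0$ closest to $C$ in
$\|\cdot\|_F$. Comparison with the point mass at $\theta^*$ bounds the left side
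by $\mathcal L(\theta^*)-\mathcal L(C)$, whose conditional mean is
$\|\theta^*-C\|_F^2$. Every candidate of level zero is within distance less than
$1/n$ of a grid matrix, obtained by rounding towards zero. Outside $\mathcal E$
the squared error is at most $4B^2$. Taking expectations completes the proof.
\end{proof}

On $\mathcal P_\beta$ the norms $\|\cdot\|_F$ and $\|\cdot\|_2$ are equivalent,
and \eqref{eq:cells} gives
\begin{equation}
\label{eq:mesh}
\EE\max_j|Q_j|^2\lesssim1/n.
\end{equation}

\subsection{Finite families of time changes}

\begin{theorem}
\label{thm:finite}
Let $\mathcal S$ be a set of $r\ge1$ time changes, and let $\widetilde C$ be an
estimator based on $n_1$ subjects. There is an estimator $\hC$ such that, for
all $P\in\mathcal P_\beta$,
\[
\Delta(\hC,\mathcal S)^2\lesssim\frac{\log(2r+1)}n,\qquad
\EE_P\|\hC-C\|_2^2\lesssim\EE_P\|\widetilde C-C\|_2^2+\frac1n.
\]
\end{theorem}

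\begin{proof}
Clip $\widetilde C$ to $[-B,B]$, which does not increase its error. Index the
candidates by the elements $g$ of the group generated by $\mathcal S$, with word
length as the level. Let $(\theta_g)_{jk}$ be the Lebesgue average of
$\widetilde C_{g\cD_1}$ over $g(Q_j)\times g(Q_k)$.

At most $(2r+1)^W$ elements have length at most $W$, so the complexity is
$(0,\log(2r+1))$. The candidate indexed by $g$ for the data $\phi\cD_1$ is the
candidate indexed by $g\phi$ for $\cD_1$. Each $\phi\in\mathcal S$ therefore has
shift at most $1$.

The candidate $\theta_\id$ is the $L^2$ projection of $\widetilde C_{\cD_1}$
onto step functions. Since $C$ is Lipschitz,
\[
\|\theta_\id-C\|_2\le\|\widetilde C-C\|_2+O(\max_j|Q_j|).
\]
Apply Proposition~\ref{prop:aggregate} and \eqref{eq:mesh}.
\end{proof}

\subsection{All analytic maps at once}

We use the entropy bound of Kolmogorov and Tikhomirov \cite{KT}: a
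$\beta$-H\"older ball on $[0,1]^d$ has a supremum-norm $\epsilon$-net of
log-cardinality $O(\epsilon^{-d/\beta})$. Put $\epsilon_n=n^{-\beta/(2\beta+2)}$,
and fix an $\epsilon_n$-net $\mathcal N\subset\mathcal H^\beta$ with
$\log|\mathcal N|\lesssim n\epsilon_n^2$. For $H\in\mathcal N$ and an increasing
homeomorphism $g$ of $[0,1]$, define
\begin{equation}
\label{eq:candidates}
(\theta_{H,g})_{jk}=H(g(t_j),g(t_k)).
\end{equation}
Transport by $\phi$ again replaces $g$ by $g\phi$. By \eqref{eq:mesh}, on
$\mathcal P_\beta$,
\begin{equation}
\label{eq:approx}
\EE\min_{H\in\mathcal N}\|\theta_{H,\id}-C\|_F^2\lesssim\epsilon_n^2.
\end{equation}

Let $\mathcal A$ be the set of increasing homeomorphisms $\phi$ of $[0,1]$ that
extend holomorphically to $\{|z|<5\}$ with $\phi'\ne0$ and $|\phi''/\phi'|\le1$
there. Call an increasing homeomorphism $\phi$ \emph{elementary} if $[0,1]$ can
be cut into at most three intervals $P$ such that $\phi_P$ and $(\phi_P)^{-1}$
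lie in $\mathcal A$. The identity is elementary, and so is the inverse of an
elementary map. Let $|g|$ denote word length in the group generated by the
elementary maps.

\begin{lemma}[Entropy of words]
\label{lem:entropy}
For any knots $t_1,\dots,t_M$ and any $W\ge1$, the set of vectors
$(g(t_j))_{j\le M}$ with $|g|\le W$ is covered by $\exp\{O(W\log^2n)\}$
supremum-norm balls of radius $1/(4Ln)$.
\end{lemma}

\begin{proof}
Write $g=\phi_W\cdots\phi_1$ with each $\phi_i$ elementary, and let
$g_i=\phi_i\cdots\phi_1$, $g_0=\id$. The formula
\[
\nu(J)=\sum_{i=1}^W\ \sum_{P\text{ piece of }\phi_i}
\frac{|g_{i-1}(J)\cap P|}{|P|}
\]
defines an atomless measure of total mass at most $3W$. We can therefore cut
$[0,1]$ into $O(W)$ intervals, each of $\nu$-measure at most $1/60$ and each
mapped by $g_{i-1}$ into a single piece of $\phi_i$ for every $i$.

Let $J$ be a nondegenerate subinterval of one of them. Then
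$g_J=\chi_W\cdots\chi_1$, where $\chi_i$ is the window of a member of
$\mathcal A$ on an interval of length $\eta_i$, and
$\sum\eta_i=\nu(J)\le1/60$. Each $\chi_i$ is holomorphic on $\{|z|<5\}$, with
$|\chi_i''/\chi_i'|\le\eta_i$ there. It fixes $0$ and has derivative $1$
somewhere in $[0,1]$. Hence $|\log\chi_i'|\le6\eta_i$ and
$|\chi_i(z)-z|\le60\eta_i$ on that disc. It follows that $g_J$ is holomorphic on
$\{|z|<2\}$ and bounded there by $3$. Its $k$th Taylor coefficient at $0$ is at
most $3\cdot2^{-k}$ in modulus.

In each of the $O(W)$ intervals that contains knots, take for $J$ their convex
hull. The values of $g$ at these knots are determined to within $1/(4Ln)$ by the
following data: the indices of the endpoints of $J$, the values of $g$ at those
endpoints, and $O(\log n)$ Taylor coefficients of $g_J$. It suffices to round
the real numbers to a precision polynomial in $1/n$. If $J$ is a point, one
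index and one value suffice. This leaves $\exp\{O(\log^2n)\}$ possibilities per
interval.
\end{proof}

\begin{theorem}
\label{thm:analytic}
There is an estimator with
$\sup_{\mathcal P_\beta}\EE\|\hC-C\|_2^2\lesssim n^{-\beta/(\beta+1)}$ and the
following property. For every real-analytic diffeomorphism $\psi$ between
compact intervals there is $K_\psi<\infty$, independent of $n$, such that
$\Delta(\hC,\psi_J)\le K_\psi n^{-1/2}\log n$ for all windows $\psi_J$.
\end{theorem}

\begin{proof}
Use the candidates \eqref{eq:candidates}, with level $|g|$. The members of
$\mathcal N$ are $2L$-Lipschitz, so Lemma~\ref{lem:entropy} gives
$A_0\lesssim n\epsilon_n^2$ and $A\lesssim\log^2n$.
Proposition~\ref{prop:aggregate} and \eqref{eq:approx} give the risk bound. Since
$\phi$ has shift at most $|\phi|$, it remains to bound $|\psi_J|$ uniformly in
$J$.

Take $\psi$ increasing. Both $\psi$ and $\psi^{-1}$ are analytic near their
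compact domains, with nonvanishing derivatives. All sufficiently short windows
of $\psi$, and their inverses, therefore belong to $\mathcal A$. Hence there is
$q=q(\psi)$ such that, for every $\phi=\psi_J$, the interval $[0,1]$ splits into
$q$ intervals $P$ with $\phi_P,(\phi_P)^{-1}\in\mathcal A$.

Let $\Lambda$ interpolate $\phi$ linearly at the cut points. Then
$\Lambda^{-1}\phi$ is a product of $q$ elementary maps, each equal to the
identity outside one interval $P$. The map $\Lambda$ is a product of at most
$q-1$ piecewise linear maps with one break, because its breaks can be removed
one at a time. These maps are elementary, so $|\psi_J|\le2q$.
\end{proof}

\subsection{Exact equivariance}

\begin{theorem}
\label{thm:exact}
Let $G$ be either the M\"obius group \eqref{eq:mobius} or the group generated by
one time change. There is an exactly $G$-equivariant estimator with squared
$L^2$ risk $O(n^{-\beta/(\beta+1)})$ on $\mathcal P_\beta$. There is also an
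estimator that commutes with all time changes and has risk
$O(n^{-\beta/(\beta+1)}+n^{-2/3})$ on $\mathcal P_\beta$.
\end{theorem}

\begin{proof}
For the first claim use \eqref{eq:candidates} with $g\in G$ and all levels zero.
Each $g(t_j)$ is monotone in the real or integer parameter of the group. The
vectors $(g(t_j))_j$ therefore lie on a curve of length at most $M$ in supremum
norm, and are covered by $O(Mn)$ balls of radius $1/(4Ln)$. Thus
$A_0\lesssim n\epsilon_n^2+\log n\lesssim n\epsilon_n^2$, and every element of
$G$ has shift zero. Apply Proposition~\ref{prop:aggregate} and
\eqref{eq:approx}.

For the second claim use the candidates
$\bigl(H(R(j/M),R(k/M))\bigr)_{jk}$, all at level zero. Here $H\in\mathcal N$,
and $R$ ranges over an $n^{-1/3}$-net of the $a^{-1}$-Lipschitz self-maps of
$[0,1]$. Then $A_0\lesssim n\epsilon_n^2+n^{1/3}$. These matrices do not depend
on the data, so every time change has shift zero. The quantile function $F^{-1}$
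is $a^{-1}$-Lipschitz, and for $s\in Q_j$,
\[
|F^{-1}(j/M)-s|\le a^{-1}\bigl\{\max_k|F(t_k)-k/M|+\max_kF(Q_k)\bigr\}.
\]
The right side has second moment $O(1/n)$, by the
Dvoretzky--Kiefer--Wolfowitz inequality and \eqref{eq:cells}. The best candidate
thus has expected squared error $O(\epsilon_n^2+n^{-2/3})$, and
Proposition~\ref{prop:aggregate} applies.
\end{proof}

\begin{remark}[Why several windows are needed]
The cyclic case shows that exact commutation with a single window preserves the
rate $n^{-\beta/(\beta+1)}$. The obstruction in Theorem~\ref{thm:lower} comes
from commuting with the same reparametrisation on several observation intervals.
\end{remark}

\section{Consequences for the minimax risk}
\label{sec:minimax}

Fix $m\ge2$. For a set $\mathcal S$ of time changes and a tolerance $\delta$,
let
\[
\mathfrak R_n(\mathcal S,\delta)
=\inf_{\hC:\ \Delta(\hC,\mathcal S)\le\delta}\
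\sup_{P\in\mathcal P_\beta}\EE_P\|\hC-C\|_2^2,
\]
and let $\mathfrak R_n$ be the unconstrained minimax risk.

\begin{corollary}[The jump]
\label{cor:jump}
Let $\beta>2$, and let $\psi$ be a $C^{2,1}$ diffeomorphism that is not
M\"obius. Let $\mathcal S$ be any finite set of windows of $\psi$ containing
$\mathcal S_\psi$. There are constants $0<c_1<c_2$ such that, for large $n$,
\[
\boxed{
\begin{aligned}
\mathfrak R_n(\mathcal S,\delta)&\asymp n^{-2/3}
&&\text{if }0\le\delta\le c_1n^{-1/2},\\
\mathfrak R_n(\mathcal S,\delta)&\lesssim
\mathfrak R_{\lceil n/2\rceil}+n^{-1}\lesssim n^{-\beta/(\beta+1)}
&&\text{if }\delta\ge c_2n^{-1/2}.
\end{aligned}}
\]
If $\psi$ is real-analytic and $\mathcal S$ is the set of all its windows, the
first line still holds. In that case
$\mathfrak R_n(\mathcal S,\delta)\lesssim n^{-\beta/(\beta+1)}$ for
$\delta\ge c_2n^{-1/2}\log n$.
\end{corollary}

\begin{proof}
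We have $\mathcal P_\circ\subset\mathcal P_\beta$, and the operator norm is at
most the $L^2$ norm of the kernel. Theorem~\ref{thm:lower} therefore gives the
lower bound in the first line, with $c_1=c/(2\sqrt m)$. The matching upper bound
is the last claim of Theorem~\ref{thm:exact}. For the second line, apply
Theorem~\ref{thm:finite} to a nearly minimax $\widetilde C$, and bound
$\mathfrak R_{\lceil n/2\rceil}$ by Theorem~\ref{thm:analytic}. That theorem also
gives the final assertion.
\end{proof}

\subsection*{Logical status of the main results}

The lower bound uses Gaussian rank-one models, is uniform in $m$, and requires
only that $\psi$ be $C^{2,1}$ and not M\"obius. The defect bounds follow from a
deterministic stability inequality and the law of uniform spacings. They use no
smoothness of $C$ and no density bounds. Sub-Gaussian tails, the H\"older
condition and the constants $a,b$ enter the upper bounds only through the risk.

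\section{Discussion}

Affine maps mark the limit of exact equivariance for the local-linear smoother.
For general estimators on the classes considered here with $\beta>2$, the limit
compatible with the rate $n^{-\beta/(\beta+1)}$ is the M\"obius family. Beyond
it, the smallest design-uniform defect compatible with that rate is of order
$n^{-1/2}$ on suitable finite sets of windows.

\paragraph{Related literature.}
The closest work is \cite{Nembe}, which poses the commutation problem and treats
one smoother. Its companion \cite{NembePhase} shows that transport of the
smoother leaves the sparse--dense transition unchanged, and proves lower bounds
for rotation-invariant covariances. Neither gives a lower bound on the defect of
general estimators. Rank-based smoothing goes back to Yang \cite{Yang} and Stute
\cite{Stute}. The sum of a bivariate and a univariate rate in
Theorem~\ref{thm:exact} is of the kind familiar from composite regression models
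\cite{HM}.

The classical theory of invariant decisions \cite{Eaton} concerns exact
constraints. Approximate equivariance has been studied through approximation and
generalisation bounds \cite{PT}, and through the number of group elements needed
for averaging \cite{TW}. Algebraic functionals commuting with all
reparametrisations are classified in \cite{CDF}. We know of no earlier sharp
threshold for the defect of a nonparametric estimator under a fixed nonlinear
map.

Several ingredients of the proofs are classical in spirit. The role of the
M\"obius maps reflects Lie's classification of finite-dimensional actions on the
line; see \cite{Ghys}. Flows in the closure of a group of one-dimensional maps
appear in the work of Nakai \cite{Nakai} and Rebelo \cite{Rebelo}.
Lemmas~\ref{lem:bump} and \ref{lem:entropy} use distortion sums of
Denjoy--Schwartz type \cite{dMvS}. The random homeomorphism is a construction of
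the type introduced by Kraft \cite{Kraft} and Dubins and Freedman \cite{DF}, and
we analyse it by Kakutani's affinity argument \cite{Kakutani}. Measures
quasi-invariant under left composition with diffeomorphisms were constructed by
Shavgulidze \cite{Shavgulidze}. The criterion \eqref{eq:criterion} and the scheme
of its risk bound come from $Q$-aggregation \cite{Rigollet,DRZ}.

\paragraph{What the paper establishes.}
The term $h^2$ in \eqref{eq:source} reflects the choice of smoother. Without
losing the smoothing rate, the defect can be brought down to $O(n^{-1/2})$ for
any finite family of maps, and to $O(n^{-1/2}\log n)$ for all analytic maps at
once. The order $n^{-1/2}$ cannot be improved uniformly over designs, for any
non-M\"obius $C^{2,1}$ map, by an estimator whose squared error on
$\mathcal P_\circ$ is $o(n^{-2/3})$.

\paragraph{Open questions.}
We do not know whether the logarithm in Theorem~\ref{thm:analytic} can be removed
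for all windows of a fixed analytic map. The optimal defect under such a map,
when it is required only for design densities with fixed bounds, is also open.
Finally, it would be useful to attain the threshold with an estimator computable
in polynomial time.

\end{document}
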